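# Learning to Branch by Grid Search: Worst-Case Hardness and Smoothed Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound solvers select branching variables by combining scoring rules, and the weights in this combination can change the size of the search tree exponentially. Balcan, Dick, Sandholm, and Vitercik bounded the number of sample instances needed to learn good weights, and showed that any grid of weights fixed in advance can fail. We study how much computation learning requires. In the worst case, it is NP-hard to tune even the single weight of strong branching to within an exponential factor. Our main theorem shows that a slight random perturbation of the objective changes this. Assuming the subexponential hardness of Learning with Errors, one explicit grid of quasi-polynomial size is then nearly optimal for every instance distribution. The theorem covers all efficient rules whose scores are low-degree expressions in a few small-integer combinations of the data. On programs with half-integral relaxations, these include the linear, product, pseudo-cost, and reliability rules. We obtain a quasi-polynomial learning algorithm and a no-regret online algorithm. For history-dependent rules, the capacity term in the sample complexity drops from linear to polylogarithmic in the tree size. We also prove that the restriction on scores, the quasi-polynomial size, and the use of a hardness assumption are all unavoidable.

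## 1 Introduction

The performance of a solver often depends on a few numerical parameters. A natural way to set them is to collect typical problem instances and search for values that work well on those instances. This approach is useful when both the number of instances and the cost of the search are moderate.

We study the cost of this search for branch-and-bound (B&B), the standard algorithm for mixed integer linear programs (MILPs). At each node of its tree, B&B scores the variables and branches on one with the highest score. Balcan, Dick, Sandholm, and Vitercik [1] proposed learning a weighted combination of $d$ scoring rules from samples. They bounded the pseudo-dimension of this class by $O(n^2)$ for two path-wise rules on $n$ binary variables. For arbitrary rules, with trees capped at $\kappa$ nodes, their bound is $O(d\kappa\log n+d\log d)$.

They also proved that every data-independent discretization of the weights is exponentially suboptimal on some distribution. Their algorithm therefore enumerates all the trees that a training instance can produce. This enumeration has no useful running time bound, although it was fast in their experiments. Two questions remain: can good weights be found efficiently, and does the failure of data-independent discretization survive a little noise?

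We first show that efficient learning is impossible in the worst case, unless $\mathsf{NP}=\mathsf{RP}$. This holds for the classical one-parameter strong branching rule, on a single program whose relaxation has only quarter-integral vertices.

Our main result concerns *smooth* distributions, in which an adversary chooses the instance and the objective coefficients then receive inverse-polynomial noise. We prove that weights with polylogarithmically many bits suffice. Every real weight vector has a short counterpart, chosen without reference to the rules or the distribution, that builds the same tree with high probability. Consequently, grid search learns in quasi-polynomial time when the number of rules is at most polylogarithmic. The rules may depend on the entire history of the search.

The usual smoothed analysis of a parameterized algorithm takes a union bound over all comparisons that the algorithm might make. That argument is too weak here. There are exponentially many possible nodes, so some comparisons can be exponentially close to a tie even after perturbation. We show that an efficient algorithm cannot *find* such a comparison. To do so, we replace the noise by pseudorandom noise under which the possible comparisons take few essentially different values. A union bound then works. A search that behaved differently on true noise would break Learning with Errors (LWE).

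The theorem has three limitations, and we show that each is necessary at this level of generality. First, it requires scores of bounded height (Definition 2.1). For standard rules this holds, for example, when the relaxation has small denominators, and without it the problem stays NP-hard under perturbation. Second, the grid is quasi-polynomial. For a constant number of rules, its size is $2^{O(\log^{3+\gamma}N)}$ for any $\gamma>0$ under the strongest plausible form of the assumption, where $N$ measures the size of the computation. We prove a lower bound of $2^{\Omega(\log^2N)}$. Third, the theorem is conditional. Its conclusion implies $\mathsf P\ne\mathsf{NP}$.

### 1.1 Related work

Gupta and Roughgarden [2] introduced the learning model. Balcan, Prasad, Sandholm, and Vitercik [3] extended the path-wise bounds of [1] to branch-and-cut, with a bound quadratic in the tree depth. The configuration algorithms of [4, 5] have running times governed by the number of regions on which the solver's behavior is constant, and this number can be exponential. Cheng and Basu [6] give further examples in which tiny changes to scores have exponential effects.

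Smoothed analysis is due to Spielman and Teng [7]. It was applied to parameter tuning in [2] and in the theory of *dispersion* [8, 9], which controls where the discontinuities of the cost function fall. Theorem 3.4 is a dispersion statement that needs no analysis of the particular algorithm. Beier and Vöcking [10] showed that few bits of a perturbed objective determine the optimal solution of a binary program. Our theorem concerns the whole execution of a solver.

The closest work on the computational side is that of Sharma [11]. That paper proves hardness of tuning cutting planes, linkage clustering, Lasso, and a history-dependent B&B controller with a special node selector. It also gives smoothed bounds for linkage and Lasso. Our Theorem 3.3 uses the same idea of decoding a scalar parameter into bits, and applies it to unmodified strong branching under any node selection policy.

The closest technical predecessor is the work of Vafa and Vaikuntanathan [12]. Under a lattice assumption, they show that no efficient algorithm finds a signed sum of $n$ random reals smaller than $2^{-\log^{3+\gamma}n}$. This is essentially the unweighted, linear case of our Lemma 3.7. We need arbitrary weights and nonlinear scores, and we use a different proof. It borrows the *lossy mode* technique from cryptography [13, 14] and the base-$q$ view of subset sums from [15]. Lattice assumptions have also been used to obtain robust streaming algorithms [16] and robust embeddings [17]. Our rounding of weights follows Frank and Tardos [18], and our lower bound uses the differencing methods of [19, 20].

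## 2 Tree search

### 2.1 Mixed integer linear programs

A MILP $Q=(P,c)$ asks to maximize $c\cdot x$ over a polytope $P$, with some coordinates of $x$ restricted to $\{0,1\}$. We scale the objective so that $c\in[-1,1)^n$ and assume its entries have $L$ bits after the binary point. Logarithms are base two.

B&B repeatedly selects an open leaf and branches on a variable, creating one child for each of its two values. It fathoms a leaf whose LP relaxation is infeasible, has an integral optimum, or cannot improve on the best known solution. Given scoring rules $\mathtt{score}_1,\dots,\mathtt{score}_d$ and weights $\mu\ge0$, it branches on a candidate variable that maximizes $\sum_j\mu_j\mathtt{score}_j$. The candidates may be the unfixed binary variables or only the fractional ones. Ties are broken by index. All other components are deterministic and depend on $\mu$ only through the tree built so far.

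The *gain* of a child is the decrease in LP value from its parent. An infeasible child is assigned a constant that exceeds every finite gain. If a variable has gains $\Delta^-$ and $\Delta^+$, the *linear rule* of strong branching gives it the score
$$\mu\min\{\Delta^-,\Delta^+\}+(1-\mu)\max\{\Delta^-,\Delta^+\},\qquad \mu\in[0,1].$$
The *product rule* multiplies the two gains, after raising each to at least a small constant. *Pseudo-cost* and *reliability* branching estimate gains from averages of earlier observations. See [1] for details.

**Definition 2.1.** A scoring rule has *arity* $e$ and *height* $H$ if a polynomial-time algorithm, given the instance, the current tree, a leaf, and a variable, expresses the score as
$$\frac{p(\ell_1(c),\dots,\ell_e(c))}{p'(\ell_1(c),\dots,\ell_e(c))}$$
with a positive denominator. Here the $\ell_i$ are linear forms, $p$ and $p'$ are polynomials of degree at most $e$, and all coefficients are integers of magnitude at most $H$.

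The choice of forms and polynomials may depend on the whole tree and on every bit of $c$. In particular, it may involve solving LPs.

**Example 2.2 (Small denominators).** Suppose $P\subseteq[0,1]^n$ and each vertex of $P$ has a common denominator of at most $D$. Every node relaxation is a face of $P$, so every finite gain equals $c\cdot(x-x')$ for two vertices $x,x'$. The smaller gain, the larger gain, the product rule, and the most fractional rule therefore have arity at most two and height $\mathrm{poly}(n,D)$.

**Example 2.3 (Half-integral relaxations).** The edge relaxations of weighted independent set and vertex cover have half-integral vertices. So does the standard linearization of a binary quadratic program, which covers max-cut and MAP estimation in binary pairwise models. On such programs a pseudo-cost is twice an average of previously observed gains. With trees capped at $\kappa$ nodes, pseudo-cost and reliability branching have arity at most two and height $\mathrm{poly}(n,\kappa)$.

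### 2.2 Comparison algorithms

Our proof uses only the way in which B&B consults its weights.

**Definition 2.4.** Let $d\le g\le N$ and $N\ge2$. An *$(N,g)$-comparison algorithm* has a list of at most $N$ *templates*. A template is a tuple $p=(p_1,\dots,p_d)$ of polynomials in $g$ variables, of degree at most $g$, with integer coefficients of magnitude at most $N$. The input consists of a bit string $P$ and a vector $c$ as above, with $n,L\le N$.

The algorithm runs for at most $N$ rounds. In each round, a Boolean circuit of size at most $N$ reads the input and the earlier answers. It outputs a template $p$ and a matrix $A\in\mathbb Z^{g\times n}$ with entries of magnitude at most $N$. The answer is
$$\operatorname{sign}\Big(\sum_{j=1}^d\mu_j\,p_j(Ac)\Big)\in\{-1,0,1\}.$$

Consider B&B with $d$ rules of constant arity and height $H$. Let $S\ge2$ bound $H$, the cap $\kappa$, the input length, and the time spent at a node outside of comparisons. B&B finds the best variable by comparing pairs of combined scores. After clearing the $2d$ denominators, each comparison has degree $O(d)$ in $O(d)$ linear forms. There are $S^{O(d)}$ possible templates, with coefficients at most $S^{O(d)}$. Thus B&B is an $(N,g)$-comparison algorithm with
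$$g=O(d),\qquad N=S^{O(d)}.\tag{1}$$
The instance and the sequence of answers determine the tree.

## 3 Computational guarantees for learning to branch

We begin with the problem statement. We then present the worst-case impossibility result, followed by the main theorem and the resulting learning algorithms.

### 3.1 Problem statement

Let $\mathcal D$ be an unknown distribution over instances. Let $\mathtt{cost}(Q,\mu)\in[0,\kappa]$ be an efficiently computable function of $Q$ and the tree that B&B builds, such as the number of nodes capped at $\kappa$. As in [1], an algorithm *$(\epsilon,\delta)$-learns* if, from samples, it returns with probability at least $1-\delta$ weights whose expected cost is within $\epsilon$ of the optimum. Scaling $\mu$ does not change the tree, so we do not normalize the weights.

**Definition 3.1.** A distribution is *$N$-smooth* if it is within total variation distance $1/N$ of a distribution with the following property. Conditioned on $P$ and on each $c_i$ rounded down to $2\lceil\log N\rceil$ bits, the remaining bits of $c$ are independent and uniform.

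For example, draw an instance with coefficients in $[-1/2,1/2]$ from any distribution. Add independent uniform noise from $[-\sigma,\sigma]$, where $\sigma<1/2$, and round down to $L$ bits. Averaging the density over dyadic cells of width at most $N^{-2}$ changes the distribution by $O(n/(\sigma N^2))$. The result is therefore $N$-smooth once $N$ exceeds a constant multiple of $n/\sigma$. The same holds for truncated Gaussian noise.

We use the subexponential LWE assumption in its knapsack form.

**Assumption 3.2.** There is a constant $\alpha\ge1$ such that the following holds for every sufficiently large prime $q$ and $k=\lceil\log^\alpha q\rceil$. For some distribution $\chi$ on the integers in $[-k,k]$, no circuit of size $q$ distinguishes
$$(G,\ Gz\bmod q)\quad\text{from}\quad(G,\ u)$$
with advantage greater than $1/q$. Here $G\in\mathbb Z_q^{k\times2k}$ and $u\in\mathbb Z_q^k$ are uniform, and $z\sim\chi^{2k}$.

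This form is equivalent to the usual one [21]. By Regev's reduction [22], it follows if, for some $\gamma>0$, approximating worst-case lattice problems in dimension $k$ within $2^{k^\gamma}$ requires quantum circuits of size $2^{k^\gamma}$. Known lattice algorithms are consistent with every $\alpha>2$.

### 3.2 Impossibility results for worst-case distributions

**Theorem 3.3.** *Let $C$ be a circuit of NOR gates with $T$ inputs and gates in total. In polynomial time one can construct a MILP with $3T+2$ binary variables on which the linear rule behaves as follows, under every node selection policy.*

1. *If $C$ is satisfiable, some $\mu\in[0,1]$ gives a tree with $8T+7$ nodes.*
2. *From any rational $\mu$ that gives fewer than $2^T$ nodes, one can compute a satisfying assignment in polynomial time.*

*Every vertex of the relaxation has coordinates in $\frac14\mathbb Z\cap[0,1]$. If exponentially large constraint coefficients are allowed instead, both statements hold simultaneously for every objective in a fixed box of constant width.*

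*Proof sketch.* One path in the tree has $T$ steps, and two variables compete at each step. The first winners spell out binary digits of $1-\mu$, and the later winners evaluate the gates of $C$. If the output is one, B&B next branches on two variables that prove infeasibility. Otherwise it first branches on $T$ irrelevant variables. The full proof is in Appendix A.

Thus it is NP-hard to approximate the best tree size within a factor $2^{\Omega(T)}$. Taking $\kappa=16T+14$, no polynomial-time algorithm $(\kappa/3,1/3)$-learns unless $\mathsf{NP}=\mathsf{RP}$. The first version of the construction falls under Example 2.2, and the second gives a smooth distribution. So neither bounded height nor smoothness suffices alone.

### 3.3 Guarantees for smooth distributions

Call two nonzero vectors $\mu,\mu'\in\mathbb R_{\ge0}^d$ *equivalent of order $R$* if
$$\operatorname{sign}(\mu\cdot v)=\operatorname{sign}(\mu'\cdot v)\quad\text{for all }v\in\mathbb Z^d\text{ with }\|v\|_\infty\le R.$$
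We call the equivalence classes *cells*. Every cell contains a point of the grid
$$\Gamma_R=\{0,1,\dots,(dR)^d\}^d\setminus\{0\}.$$
Indeed, a cell is the relative interior of a pointed polyhedral cone. By Cramer's rule, its extreme rays have integer generators with entries at most $(d-1)!\,R^{d-1}$. The sum of a maximal linearly independent set of these generators lies in the cell.

An input *splits* a cell if two weight vectors in that cell lead to different sequences of answers.

**Theorem 3.4 (Main theorem).** *Suppose Assumption 3.2 holds. For all $N$ and $g$ there is an $R$ with*
$$\log R\le (2g)^{O(1)}\log^{\alpha+1}N$$
*such that, for every $(N,g)$-comparison algorithm, every $N$-smooth distribution $\mathcal D$, and every cell $K$ of order $R$,*
$$\Pr_{Q\sim\mathcal D}[\,Q\text{ splits }K\,]\le 2/N.$$

The hidden constant depends only on the assumption. Any larger $R$ also works, since it refines the cells. A single instance may still produce exponentially many trees. The theorem says that any given cell rarely contains more than one.

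#### 3.3.1 Reduction to near ties

We first arrange that every matrix $A$ has linearly independent rows. Suppose $A$ has rank $s$, and let $A'$ consist of $s$ independent rows. Cramer's rule gives $\Delta A=EA'$, where the integer $\Delta>0$ and the entries of the integer matrix $E$ have magnitude at most $g!N^g\le N^{2g}$. Replacing $A$ by $A'$ and $p_j(y)$ by $\Delta^gp_j(Ey/\Delta)$ preserves the answer. The new templates have $s\le g$ variables. Their number, their coefficients, and the new circuit sizes are at most $N^{O(g^3)}$.

We therefore replace $N$ by a suitable $N^{O(g^3)}$. We may take the new $N$ to be at least $4^g$, at least the fourth power of the old value, and larger than any prescribed constant. Each polynomial then has at most $\binom{2g}{g}\le N$ monomials.

The total variation term in Definition 3.1 accounts for half of the bound in the theorem. It remains to prove a bound of $1/N$, for the new $N$, when the low bits are exactly uniform.

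Let $C_0$ be a sufficiently large absolute constant. Choose a prime $q\in[N^{C_0g^3},2N^{C_0g^3}]$ and set
$$k=\lceil\log^\alpha q\rceil,\qquad h=k-g,\qquad \tau=q^{-h},\qquad R=q^{gk}.$$
This $R$ satisfies the stated bound. Since $g\le\log N$ and $N$ is large, we have $2g\le k\le N$. For the rest of the proof, constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

Suppose first that $2^L<Nq^h$. Every answer has the form $\operatorname{sign}(\mu\cdot v)$ for the integer vector $v=2^{gL}p(Ac)$, and
$$\|v\|_\infty\le(Nq^h)^gN^{2g+2}\le R.$$
In this case no input splits a cell.

We may therefore assume $2^L\ge Nq^h$. Put $\rho=2^{-\lfloor\log N\rfloor}$ and $L'=L-\lfloor\log N\rfloor$. After conditioning on $P$ and the leading bits,
$$c=\rho(m+u),\tag{2}$$
where $m\in\mathbb Z^n$ is fixed and $\|m\|_\infty\le N$. The coordinates of $u$ are independent uniform multiples of $2^{-L'}$ in $[0,1)$, and $2^{-L'}\le\tau$.

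Write $\|f\|$ for the largest magnitude of a coefficient of a polynomial $f$. A comparison $(p,A)$ is a *near tie at $\mu$* if the polynomial $f=\sum_j\mu_jp_j$ is nonzero and
$$|f(Ac)|\le\tau\|f\|.$$

**Lemma 3.5.** *If the run at $\mu$ has no near tie, then the input does not split the cell of $\mu$.*

*Proof.* Let $\mu'$ be equivalent to $\mu$. Consider a comparison $(p,A)$ in the run at $\mu$, and let $f$ and $f'$ be the polynomials for $\mu$ and $\mu'$. Their $i$th coefficients are $\mu\cdot v_i$ and $\mu'\cdot v_i$, where $v_i$ is an integer vector with $\|v_i\|_\infty\le N$.

Apply equivalence to the vectors $v_i$ and $v_i\pm v_j$. It follows that the two coefficient lists have the same signs and the same order by magnitude. If $f=0$, then $f'=0$ and the answers agree. Otherwise both norms are attained at a common index $i^*$.

Let $J=N^{2g+1}/\tau$, so that $2NJ\le R$. Apply equivalence to $Jv_i-jv_{i^*}$ for all integers $|j|\le J$. This shows that corresponding coefficients of $f/\|f\|$ and $f'/\|f'\|$ differ by at most $1/J$. There are at most $N$ monomials, and each has magnitude at most $N^{2g}$ at $Ac$. Hence
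$$\left|\frac{f(Ac)}{\|f\|}-\frac{f'(Ac)}{\|f'\|}\right|\le\tau.$$
The comparison is not a near tie, so the signs agree. By induction on the rounds, the two runs coincide. ∎

#### 3.3.2 Efficient algorithms do not find near ties

We use an elementary anti-concentration bound.

**Claim 3.6.** *Let $F$ be a nonzero real polynomial of degree at most $g$ in at most $g$ variables. Let $w$ have independent coordinates, uniform on the multiples of $\tau$ in $[0,1)$. For $\tau\le t\le1$,*
$$\Pr\big[\,|F(w)|<(t/4)^{g^2}\|F\|\,\big]\le3g^2t.$$

*Proof.* In one variable, factor $F(x)=a\prod_j(x-r_j)$ over $\mathbb C$. Expanding the product gives $\|F\|\le2^g|a|\prod_j\max\{1,|r_j|\}$. Except with probability $g(2t+\tau)\le3gt$, the point $w$ is at distance at least $t$ from every root. Then $|w-r_j|\ge(t/2)\max\{1,|r_j|\}$, as one checks separately for $|r_j|\le2$ and $|r_j|>2$. Thus $|F(w)|\ge(t/4)^g\|F\|$.

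In several variables, regard $F$ as a polynomial in $w_2,w_3,\dots$ whose coefficients are polynomials in $w_1$. Apply the one-variable bound to a coefficient of largest norm. Except with probability $3gt$, substituting $w_1$ leaves a polynomial of norm at least $(t/4)^g\|F\|$. Repeat for each variable. ∎

**Lemma 3.7.** *For every $\mu\in\Gamma_R$, the run at $\mu$ on the random input (2) has a near tie with probability at most $1/N$.*

*Proof.* Let $\pi$ be this probability. We construct a test that takes a matrix $U\in\{0,\dots,q-1\}^{k\times n}$, and analyze it on uniform and on pseudorandom matrices.

**The test.** The first $h$ rows of $U$ supply the leading base-$q$ digits of the noise. For each $i\le n$, draw $\xi_i$ uniformly from $\{0,\dots,2^{L'}-1\}$ and set
$$I_i=\sum_{j=1}^hU_{ji}\,q^{h-j},\qquad u_i=2^{-L'}\left\lfloor\frac{2^{L'}I_i+\xi_i}{q^h}\right\rfloor.$$
Let $\gamma=(q^{-1},\dots,q^{-h},0,\dots,0)\in\mathbb R^k$. Then
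$$\|u-U^\top\gamma\|_\infty\le\tau.\tag{3}$$
Run the algorithm at $\mu$ on $c=\rho(m+u)$, and reject if there is no near tie. Otherwise let $A\in\mathbb Z^{s\times n}$ be the matrix of the first near tie, and let $U'$ consist of the last $g$ rows of $U$. Accept if $U'A^\top$ has rank $s$ modulo $q$.

With $P$, $m$, $\mu$, and the templates built in, the test is a randomized circuit of size $N^{O(1)}$.

**Uniform matrices.** If $U$ is uniform, then $2^{L'}I_i+\xi_i$ is uniform on $\{0,\dots,2^{L'}q^h-1\}$. So $c$ has exactly the distribution (2), and it is independent of $U'$.

The matrix $A$ has a nonzero $s\times s$ minor of magnitude at most $N^{2g}<q$, so it has rank $s$ modulo $q$. Given the run, $U'A^\top$ is therefore a uniform $g\times s$ matrix over $\mathbb Z_q$. It has rank $s$ except with probability at most $2/q$. The test accepts with probability at least $\pi/2$.

**Pseudorandom matrices.** Now let $U=GZ\bmod q$. Here $G$ is uniform in $\{0,\dots,q-1\}^{k\times2k}$, and $Z\in\mathbb Z^{2k\times n}$ has independent entries drawn from $\chi$. Over the integers, $U=GZ-qW$, where the entries of $W$ have magnitude at most $3N^2$. The vector
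$$\omega=G^\top\gamma\in[0,1)^{2k}$$
has independent coordinates, each uniform on the multiples of $\tau$. By (3), every matrix $A$ that the algorithm might choose satisfies
$$\|Ac-\rho(X\omega+\zeta)\|_\infty\le N^2\tau,\qquad X=AZ^\top,\qquad\zeta=Am-(AW^\top)(q\gamma).\tag{4}$$

The arrays $X$, $Am$, and $AW^\top$ together have $O(gk)$ integer entries, each of magnitude $N^{O(1)}$. Hence the triple $(p,X,\zeta)$ always belongs to a set $\mathcal S$ of size $N^{O(gk)}$ that does not depend on $G$ or $Z$. We may take all $X$ and $\zeta$ in $\mathcal S$ to have entries of magnitude $N^{O(1)}$. This is the purpose of the substitution: the exponent in $|\mathcal S|$ involves $k$, whereas the number of matrices $A$ is exponential in $n$.

Fix a triple in $\mathcal S$ for which $f=\sum_j\mu_jp_j$ is nonzero and $X$ has full row rank $s$. Choose $s$ columns of $X$ forming an invertible matrix, and condition on the coordinates of $\omega$ outside these columns. Then $f(\rho(X\omega+\zeta))$ is a polynomial $F$ in the remaining $s$ coordinates.

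The polynomial $F$ arises from $f$ by an invertible affine substitution. By Cramer's rule, the inverse substitution has coefficients of magnitude $N^{O(g)}$. Since the degree is at most $g$, this gives $\|f\|\le N^{O(g^2)}\|F\|$. Apply Claim 3.6 with $t=\tau^{1/(2g^2)}$. Except with probability $3g^2t$,
$$|f(\rho(X\omega+\zeta))|\ge N^{-O(g^2)}\sqrt\tau\,\|f\|.\tag{5}$$

Since $h\ge k/2$, we have $t\le N^{-C_0gk/4}$. For large $C_0$, a union bound shows that (5) holds for all such triples in $\mathcal S$ simultaneously, except with probability $N^{-2}$.

We claim that the test rejects whenever this happens. Suppose there is a near tie, and let $(p,A)$ be the first one. There are two cases.

*Case 1: $X$ has rank $s$.* On vectors with entries of magnitude $N^{O(1)}$, the polynomial $f$ has Lipschitz constant $N^{O(g)}\|f\|$. By (4) and (5),
$$|f(Ac)|\ge\big(N^{-O(g^2)}\sqrt\tau-N^{O(g)}\tau\big)\|f\|>\tau\|f\|,$$
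because $\tau\le N^{-C_0g^3}$. This contradicts the near tie.

*Case 2: $X$ has rank less than $s$.* There is a nonzero integer vector $\lambda$ with $X^\top\lambda=ZA^\top\lambda=0$. Take its entries to be coprime, so that $\lambda\not\equiv0\pmod q$. Then $UA^\top\lambda\equiv GZA^\top\lambda\equiv0\pmod q$. In particular, $U'A^\top$ has rank less than $s$ modulo $q$, and the test rejects.

Thus the test accepts a pseudorandom matrix with probability at most $N^{-2}$.

**Comparing the two distributions.** Replace the columns of $GZ\bmod q$ by uniform columns one at a time. A distinguisher for any one step gives a distinguisher for Assumption 3.2. It uses $G$ to generate the other pseudorandom columns, and its random choices can be fixed by averaging. Its size is $N^{O(1)}\le q$. The two acceptance probabilities therefore differ by at most $n/q\le N^{-2}$. We conclude that $\pi/2\le2N^{-2}$, so $\pi\le1/N$. ∎

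*Proof of Theorem 3.4.* Choose $\mu\in K\cap\Gamma_R$. By Lemma 3.5, an input that splits $K$ has a near tie at $\mu$. By Lemma 3.7, this has probability at most $1/N$ under (2). Averaging over the conditioning and adding the total variation term proves the theorem. ∎

#### 3.3.3 Learning algorithm

The learning algorithm runs B&B on each sample at each grid point and returns a point of least average cost. We also consider an online version. In each round an adversary, knowing the past, chooses an instance whose objective is then perturbed. The learner chooses weights before seeing the instance.

**Corollary 3.8.** *Suppose Assumption 3.2 holds. Consider B&B with $d$ scoring rules of constant arity, on instances perturbed by noise of width $\sigma$ as in Section 3.1. Let $S$ be as in (1), with $S\ge1/\sigma$ and $S\ge1/\epsilon$. There is a data-independent grid $\Gamma$ of at most $2^b$ points, where*
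$$b=(2d)^{O(1)}\log^{\alpha+1}S,$$
*with the following properties.*

1. *Some point of $\Gamma$ has expected cost within $\epsilon$ of the optimum over all real weights.*
2. *Given $M=O\big((\kappa/\epsilon)^2(b+\log(1/\delta))\big)$ samples, with probability at least $1-\delta$ the average and expected costs differ by at most $\epsilon$ for all real weights simultaneously. Searching $\Gamma$ on these samples $(\epsilon,\delta)$-learns in time $2^{O(b)}M$.*
3. *Over $T\le S$ rounds, exponential weights on $\Gamma$ has expected regret $O(\kappa\sqrt{Tb})$ against the best real weights in hindsight.*

*Proof.* Take $N=S^{O(d)}$ large enough that (1) holds, the distribution is $N$-smooth, and $N\ge\max\{8\kappa/\epsilon,S\}$. Let $\Gamma=\Gamma_R$, with $R$ from Theorem 3.4. Then $\log|\Gamma|=O(d^2\log(dR))$, and there are at most $|\Gamma|$ cells.

For a cell $K$, let $\overline c_K(Q)$ and $\underline c_K(Q)$ be the largest and smallest costs on $K$. They agree unless $Q$ splits $K$, so
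$$\mathbb E[\overline c_K-\underline c_K]\le2\kappa/N\le\epsilon/4.$$
Every cell meets $\Gamma$, so the first statement holds, even with $\epsilon/4$ in place of $\epsilon$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the sample averages of all the functions $\overline c_K$ and $\underline c_K$ are within $\epsilon/8$ of their expectations. The cost of each $\mu\in K$ lies between these two functions, so its average is within $3\epsilon/8$ of its expectation. The best grid point on the sample then has excess expected cost at most $2(3\epsilon/8)+\epsilon/4=\epsilon$.

Exponential weights has expected regret $O(\kappa\sqrt{Tb})$ against $\Gamma$ [23]. Given the past, each round splits a fixed cell with probability at most $2/N$. By Azuma's inequality and a union bound, the expected maximum over cells of the number of splitting rounds is at most $2T/N+O(\sqrt{Tb})$. The cost of any $\mu$ differs from that of a grid point in its cell only on those rounds, which proves the third statement. ∎

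## 4 Limits of smoothing

We now show that Theorem 3.4 cannot be made polynomial or unconditional. A rule is *path-wise* if its scores depend on the tree only through the path to the current node.

**Theorem 4.1.** *There are two path-wise scoring rules of arity one and polynomial height such that the following holds for infinitely many $n$ and some $r=\Omega(\log^2n)$. There is an efficiently computable surjection $\beta:[0,1]\to\{0,1\}^r$. For each circuit $C$ with $r$ inputs and size at most $n$, there is an efficiently samplable distribution over MILPs with $O(n)$ variables, whose objective coefficients are independent uniform $r$-bit numbers in $[0,1)$. Under weights $(\mu,1-\mu)$:*

1. *If $C(\beta(\mu))=1$, the tree always has $O(r)$ nodes.*
2. *If $C(\beta(\mu))=0$, the tree has at least $2^n$ nodes with probability at least $1/2$.*

*If $\mathsf P=\mathsf{NP}$, the same statement holds with $r=n/3$.*

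*Proof sketch.* The rules use the random objective to write any $r$-bit threshold as a small-integer combination of the coefficients. They then locate $\mu$ by binary search. The full proof is in Appendix B.

Take $\kappa=n^2$, so that $N=\mathrm{poly}(n)$ and $g=O(1)$. If a grid has fewer than $2^r$ points, let $C$ accept a single string that no grid point produces. Every grid point then has expected cost at least $\kappa/2$, while the optimum is $O(r)$. So a data-independent grid needs $2^{\Omega(\log^2N)}$ points.

If $\mathsf P=\mathsf{NP}$, the grid needs $2^{N^{\Omega(1)}}$ points. Hence the conclusion of Theorem 3.4 implies $\mathsf P\ne\mathsf{NP}$.

Finally, let $C$ be a 3-CNF formula. Under the randomized exponential time hypothesis, no algorithm $(\kappa/3,1/3)$-learns the weights in time $2^{o(\log^2N)}$, whether or not it uses a grid.

## 5 Conclusions and broader applicability

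We showed that learning to branch is intractable in the worst case, even with one parameter. With a perturbed objective and scores of bounded height, and assuming LWE, it can be done in quasi-polynomial time by searching a fixed grid.

Theorem 3.4 is not specific to tree search. It applies to any efficient algorithm that consults its parameters as in Definition 2.4. Examples include agglomerative clustering that mixes single, average, and complete linkage on perturbed distances, and greedy or local search methods that mix several gains or gain-to-cost ratios.

Three questions remain open. The rules in Theorem 4.1 are designed for the lower bound, so a polynomial grid may still suffice for strong branching on perturbed half-integral programs. We do not know whether perturbing the constraint matrix as well would remove the height restriction. Finally, the gap between the exponents $2$ and $3+\gamma$ matches the gap that remains for number partitioning [12].

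## A Proofs from Section 3

*Proof of Theorem 3.3.* We first describe a family of MILPs whose gains are easy to control, and then encode the circuit.

**Programs built from terms.** A *literal* is a binary variable $x$ or its complement $\bar x=1-x$. It is *true* at a node if branching has fixed it to one. A *term* $B$ consists of one literal, or two literals of different variables, together with a weight $w_B>0$. Each term has a continuous variable $y_B\in[0,1]$ and a constraint
$$y_B\ge2\ell-1\ \text{ if }B=\{\ell\},\qquad y_B\ge2\ell+2\ell'-3\ \text{ if }B=\{\ell,\ell'\}.$$
The objective is to maximize $-\sum_Bw_By_B$. Scaling it by a power of two puts it in the required range without changing any tree.

Every literal forms a term of weight one by itself. There are also two special binary variables $v,v'$, with the four constraints $\ell+\ell'\le3/2$, where $\ell$ is a literal of $v$ and $\ell'$ is a literal of $v'$.

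This MILP is infeasible, and a node relaxation is infeasible exactly when both $v$ and $v'$ are fixed. At any other node, the unique LP optimum sets every unfixed binary variable to $1/2$. Its value is minus the total weight of the terms whose literals are all true. Thus the gain of a feasible child is the weight of the terms it completes. No node is pruned by bound, so node selection does not affect the tree.

To check the denominators, substitute $s_i=2x_i-1$. Each $y_B$ occurs in only one constraint besides its bounds. Eliminating these variables from the tight constraints at a vertex leaves equations $\pm s_i\pm s_j=a$ or $\pm s_i=a$, with $a$ an integer. A unique solution of such a system is half-integral. Hence all coordinates of the vertex lie in $\frac14\mathbb Z$.

**Encoding the circuit.** Number the inputs $1,\dots,r$ and the gates $r+1,\dots,T$ in topological order, with gate $T$ as the output. Besides $v$ and $v'$, introduce binary variables $u_t^0,u_t^1,z_t$ for $t\le T$. Let $W_t=10^t$.

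To *charge $x$ by $w$* means to add the terms $\{x\}$ and $\{\bar x\}$, each of weight $w$. To *charge $x$ by $w$ given $\ell$* means to add $\{x,\ell\}$ and $\{\bar x,\ell\}$, each of weight $w$. We add the following terms.

1. *Order.* Charge $u_1^0$ and $u_1^1$ by $W_1$. For $t>1$, charge both $u_t^0$ and $u_t^1$ by $W_t$ given $\bar u_{t-1}^0$, and again given $\bar u_{t-1}^1$.
2. *Inputs.* For $t\le r$, add a further term $\{u_t^1\}$ of weight one. Charge $u_t^0$ by $2^{-t}$, and by $2^{-s}$ given $\bar u_s^1$ for each $s<t$.
3. *Gates.* If gate $t$ has inputs $i,j$, charge $u_t^1$ by $1/4$. Charge $u_t^0$ by $1/2$ given $\bar u_i^1$, and by $1/2$ given $\bar u_j^1$.
4. *Output.* Charge $v$ by $W_{T+1}$ given each of the literals $u_t^0,u_t^1$, and given $\bar u_T^1$. Charge each $z_t$ by $W_{T+1}$ given $\bar u_T^0$.

**The main path.** Follow the branch that sets each selected variable to zero. We claim that its $t$th variable is $u_t^{\beta_t}$ for some $\beta_t\in\{0,1\}$.

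Assume this for the earlier steps. Both gains of $u_t^0$ and $u_t^1$ are then at least $W_t$. An unfixed variable from an earlier step has gains at most $2W_{t-1}+t+2<W_t$. All other unfixed variables have gains at most two. This proves the claim.

After subtracting $W_t+1$, the scores of the two competitors are as follows.

| Step | $u_t^1$ | $u_t^0$ |
|---|---|---|
| Input | $1-\mu$ | $2^{-t}+\sum_{s<t}\beta_s2^{-s}$ |
| Gate with inputs $i,j$ | $1/4$ | $(\beta_i+\beta_j)/2$ |

The gates are therefore evaluated correctly for every $\mu$, and $\beta_T=C(\beta_1,\dots,\beta_r)$. Any prescribed input string is obtained by taking
$$1-\mu=\sum_{s\le r}\beta_s2^{-s}+2^{-r-1}.\tag{6}$$

**The size of the tree.** Consider a child that leaves the main path, or the end of the path when $\beta_T=1$. There $v$ has both gains at least $W_{T+1}$, and every other unfixed variable has gains at most $2W_T+T+2$. So B&B branches on $v$. In each child it then branches on $v'$, since both resulting relaxations are infeasible. This subtree has seven nodes. If $\beta_T=1$, the whole tree has $T+7(T+1)=8T+7$ nodes.

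If $\beta_T=0$, the variables $z_1,\dots,z_T$ have the highest scores at the end of the main path. Fixing one of them changes no other gain. B&B therefore branches on all of them and creates at least $2^T$ nodes. Hence any $\mu$ with a smaller tree reveals a satisfying assignment along the main path.

**Perturbed objectives.** Let $n$ be the current number of variables, and let $\Lambda=2^{r+5}n$. Add a continuous variable $y_0$ with
$$\Lambda\sum_Bw_By_B\le y_0\le\Lambda\sum_Bw_B.$$
Give $y_0$ any objective coefficient $c_0\in[-1,-1/2)$, and give all other variables arbitrary coefficients in $[-1,1)$.

Every weight is at least $2^{-r-1}$, so $|c_0|\Lambda w_B\ge8n$, and the optimal LP solutions described above are unchanged. Each finite gain is within $2n$ of $|c_0|\Lambda$ times its former value. Thus every comparison that formerly had a margin of at least $2^{-r-1}$ keeps its outcome. This covers all comparisons used above except those between the two competitors at an input step, and it covers those too when (6) holds. Both statements of the theorem follow. ∎

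## B Proofs from Section 4

**Lemma B.1.** *Let $r=h^2$ and $n=2^{3h+1}$, with $h$ sufficiently large. Let $c_1,\dots,c_n$ be independent uniform multiples of $2^{-r}$ in $[0,1)$. There is a polynomial-time algorithm that, with probability at least $1/2$ over $c$, writes every given multiple $\theta\in[0,1)$ of $2^{-r}$ as $\theta=a_0+\sum_ia_ic_i$, with integer coefficients of magnitude at most $rn+1$. If $\mathsf P=\mathsf{NP}$, the same holds with $n=3r$.*

*Proof.* Work with the residues $2^rc_i$ modulo $2^r$, and let $\mathcal L_0$ be their list. Suppose the elements of $\mathcal L_j$ are divisible by $2^{jh}$. Pair elements that agree in their next $h$ bits, and let $\mathcal L_{j+1}$ consist of the differences. At most $2^h$ elements remain unpaired, so
$$|\mathcal L_j|\ge2^{3h+1-j}-2^h\ge2^{2h}\qquad(j<h).$$
The pairing does not inspect higher bits. Conditioned on the earlier pairings, the elements of $\mathcal L_j$ are therefore independent uniform multiples of $2^{jh}$. Each is a combination of the original residues with coefficients in $\{-1,0,1\}$.

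For $0\le i,j<h$, the list $\mathcal L_j$ contains an odd multiple of $2^{jh+i}$ except with probability at most $(1-2^{-h})^{2^{2h}}\le e^{-2^h}$. With probability at least $1/2$, all $r$ such elements exist. Every residue is then the sum of a subset of them, found by matching its bits from lowest to highest. The resulting coefficients $a_i$ have magnitude at most $r$, and an integer $a_0$ corrects for the reduction modulo one.

Now let $n=3r$. Any two distinct nonzero $0/1$ vectors have a $2\times2$ minor equal to $\pm1$. So the nonempty subset sums are uniform and pairwise independent modulo $2^r$. By Chebyshev's inequality, a fixed residue is missed with probability at most $2^r/(2^n-1)$. All residues occur except with probability at most $2^{1-r}$. If $\mathsf P=\mathsf{NP}$, a suitable subset can be found in polynomial time. ∎

*Proof of Theorem 4.1.* The MILP has the variables $v,v'$ and their four constraints from Appendix A. It also has unconstrained binary variables $z_1,\dots,z_n$ and $u_t^0,u_t^1$ for $t\le r$. The description of $C$ is recorded in redundant constraints. All unfixed variables are candidates for branching. For every objective, a node is fathomed exactly when both $v$ and $v'$ are fixed. We apply Lemma B.1 to the objective coefficients of the $z_i$.

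The rules can force a variable by both giving it score one and giving all other variables score $-1$. As before, the main path sets each selected variable to zero. Suppose it has selected $u_s^{\beta_s}$ for $s<t$, and let
$$\theta_t=2^{-t}+\sum_{s<t}\beta_s2^{-s}.$$
The rules use Lemma B.1 to express $\theta_t$ with small integer coefficients, and both give that score to $u_t^0$. They give $u_t^1$ the scores one and zero, respectively, and give every other variable $-1$. Index the variables so that ties favor $u_t^1$. Then $\beta_t=1$ exactly when $\mu\ge\theta_t$. This binary search defines the surjection $\beta(\mu)$.

If a representation is not found, or if the node has left the main path, the rules force $v$ and then $v'$. They do the same after $r$ steps if $C(\beta)=1$. If $C(\beta)=0$, they first force all of $z_1,\dots,z_n$ in every branch below that node.

These rules are path-wise, run in polynomial time, and have arity one and polynomial height. When $C(\beta(\mu))=1$, the tree has at most $8r+7$ nodes. When $C(\beta(\mu))=0$ and the event of Lemma B.1 holds, it has at least $2^n$ nodes. ∎
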